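# A TOKEN-WEIGHT PERSPECTIVE ON TWO-ATOM CACHE MERGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-atom surrogate corrects the score and value of a merged key-value (KV) cache slot in closed form. For aligned keys it is exact on pairs under every query, its error on larger clusters is controlled by the spread of the key norms, and errors do not accumulate across slots. We give a simpler proof of this guarantee by comparing the weights a token receives before and after merging. For pairs the weights coincide, which settles score and value together. For larger clusters, the inequality $e^t\ge1+t$ compares them from one side, and this suffices because both sets of weights sum to one. The score needs no separate Taylor analysis, since its derivative is a special case of the value. The proof also strengthens the statement: the value bound improves from first to second order in the spread, and the cubic score constant from $1/16$ to $1/24$.

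## 1 INTRODUCTION

A slot that replaces several KV cache entries must reproduce two functions of the query: the attention mass of those entries and the value they return. Anonymous (2027), hereafter SDP, approximates these with a $\log\cosh$ score correction and a $\tanh$ value correction. Its headline result is that both are exact for any two aligned keys (SDP, Props. 3.2 and 3.3). Its error analysis extends the guarantee to arbitrary clusters and whole caches (SDP, Props. A.5–A.9). SDP labels no single statement as its main theorem, so we prove the exactness result together with this extension.

The original proofs treat score and value separately. Each has its own exactness computation. The score error is then bounded through third derivatives of two cumulant generating functions, and the value error by comparison with uniform weights. This paper works with the token weights throughout, so that each argument is made once.

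The proof has three parts.

- **Exactness from one scalar identity.** For a pair, the surrogate's weights are proportional to the exponentiated logits. Normalizing gives both exactness statements, with no computation on value vectors (Prop. 3.2).
- **Both error estimates from one inequality.** A tangent-line bound on the weights controls the value error. Using the key norms as values and integrating gives the cubic score bound (Prop. 3.3). This is the main simplification.
- **Non-accumulation without optimization.** A standard centering identity replaces the extremal problem in SDP's proof (Prop. 3.4).

Statements appear in Sec. 3 and complete proofs in App. A. The proofs assume no result from SDP or from any other cited work.

## 2 RELATED WORK

**Correcting merged slots.** KeepKV (Tian et al., 2026) makes a merge exact at the current query. The corrections studied here, and their exactness at every query, are due to SDP. So is the representation of the corrected value by signed weights, with the reduction of its error to an $\ell_1$ distance. SDP also observes that $\tanh$ arises by differentiating the score, but does not use this in its error analysis. Ji et al. (2026) add learned and low-rank terms to these corrections.

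**Moment expansions.** Cubic score remainders and quadratic value remainders are familiar for Taylor corrections at small logit spread (Ying et al., 2026; Rai, 2026). We do not claim these orders as new. Our contribution is a short derivation for the two-atom corrections, with explicit constants valid at every query.

**Perturbing a softmax.** Cohen & Fausti (2023) give a sharp total variation bound in terms of Hilbert's projective metric. Ying et al. (2026, Lemma S1) prove it by a one-parameter maximization and apply it to merging. We instead center the values at a perturbed output, as is usual for ratio estimators. An output-error identity of this kind appears in SIEVE (2026, Lemma A.1).

**Classical ingredients.** The identity $e^{\pm t}=\cosh t\,(1\pm\tanh t)$ underlies the high-temperature expansion of the Ising model (van der Waerden, 1941). We also use the variance bound of Popoviciu (1935) and the lemma of Hoeffding (1963), and include their usual short proofs.

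## 3 KV MERGING WITH TOKEN WEIGHTS

Consider a cluster of $m$ key-value pairs $(k_i,v_i)$ and a query $q\in\mathbb R^d$, with logits $\ell_i=q^Tk_i/\sqrt d$. For a single cluster we use the same hypothesis as SDP.

**Assumption 3.1 (Key Alignment):** There is a unit vector $\hat k$ such that $k_i=r_i\hat k$ for every token in the cluster.

Then $\ell_i=r_iz$, where $z=q^T\hat k/\sqrt d$. The exact score, weights and value are

$$s^\star(z)=\log\sum_i e^{r_iz},\qquad w_i(z)=e^{r_iz-s^\star(z)},\qquad v^\star(z)=\sum_iw_i(z)\,v_i. \tag{1}$$

Write $\mathbf E$ for the uniform average over the cluster, and let $\mu_r=\mathbf E[r]$, $\sigma_r^2=\mathbf E[(r-\mu_r)^2]$, $\mu_v=\mathbf E[v]$ and $\Phi=\mathbf E[rv]$. The two-atom corrections are

$$s(z)=\log m+\mu_rz+\log\cosh(\sigma_rz),\qquad v(z)=(1-\alpha\mu_r)\mu_v+\alpha\Phi, \tag{2}$$

where $\alpha=\tanh(\sigma_rz)/\sigma_r$, read as $z$ when $\sigma_r=0$. Both are even in $\sigma_r$, so we take $\sigma_r\ge0$. Collecting the coefficient of each $v_i$ gives

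$$v(z)=\sum_ic_i(z)\,v_i,\qquad c_i(z)=\frac{1+\alpha(r_i-\mu_r)}{m},\qquad \sum_ic_i(z)=1. \tag{3}$$

The weights $c_i$ may be negative.

### 3.1 Score and Value Correction

For a pair of tokens, the two sets of weights agree.

**Proposition 3.2 (Exactness of Score and Value):** Under Assumption 3.1, if $m\le2$, then $s(z)=s^\star(z)$ and $v(z)=v^\star(z)$ for every query.

For larger clusters we show that $c_i$ never exceeds $w_i$ by much, which leads to both error estimates.

**Proposition 3.3 (Value and Score Error):** Under Assumption 3.1, suppose $|r_i-r_j|\le\epsilon$ and $\|v_i-v_j\|\le\delta$ for all $i,j$. Then, for every $m$ and $z$,

$$\|v(z)-v^\star(z)\|\ \le\ \tfrac12\|c-w\|_1\,\delta\ \le\ \tfrac18\epsilon^2z^2\,\delta, \tag{4}$$

$$|s(z)-s^\star(z)|\ \le\ \min\left\{\tfrac1{24}\epsilon^3|z|^3,\ \epsilon|z|\right\}. \tag{5}$$

These imply the original bounds. SDP's Prop. A.6 is Eqn. 5 with $1/16$ in place of $1/24$. Writing $h=\epsilon|z|$, its Prop. A.7 is Eqn. 4 with the last term replaced by $\frac12\delta(h+e^h-1)$, which is at least $\delta(h+h^2/4)$.

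### 3.2 Attention Output

Now partition the whole cache into clusters indexed by $j$, with unmerged tokens as singletons. Alignment is not needed here. Cluster $j$ has exact score $s_j^\star=\log\sum_ie^{\ell_i}$ and exact value $v_j^\star=\sum_ie^{\ell_i-s_j^\star}v_i$, with sums over its members. Suppose its slot returns these with errors $\varepsilon_s^{(j)}$ and $\varepsilon_v^{(j)}$. Define probability vectors by $\Delta_j\propto e^{s_j^\star}$ and $\tilde\Delta_j\propto\Delta_je^{\varepsilon_s^{(j)}}$. The attention outputs before and after merging are

$$y=\sum_j\Delta_jv_j^\star,\qquad \tilde y=\sum_j\tilde\Delta_j\big(v_j^\star+\varepsilon_v^{(j)}\big).$$

**Proposition 3.4 (Output Error):** Let $\hat y=\sum_j\tilde\Delta_jv_j^\star$, and let $D$ be the diameter of the cached values. Then

$$\tilde y-y=\sum_j\tilde\Delta_j\,\varepsilon_v^{(j)}+\sum_j\Delta_j\big(e^{\varepsilon_s^{(j)}}-1\big)\big(v_j^\star-\hat y\big), \tag{6}$$

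and hence

$$\|\tilde y-y\|\le\max_j\big\|\varepsilon_v^{(j)}\big\|+D\max_j\big|e^{\varepsilon_s^{(j)}}-1\big|. \tag{7}$$

Eqn. 7 is SDP's Prop. A.9. Eqn. 6 contains both of its decompositions. The second sum equals $\hat y-y=\sum_j(\tilde\Delta_j-\Delta_j)v_j^\star$, which gives its Prop. A.8. If only cluster 1 is merged and $u$ is the attention-weighted mean of the other values, then $v_1^\star-\hat y=(1-\tilde\Delta_1)(v_1^\star-u)$, which gives its Prop. A.5.

## 4 COMPARISON OF PROOFS

Tab. 1 lists the steps of each argument.

Table 1: What each proof requires.

| Claim | Proof in SDP | Proof here |
|---|---|---|
| Pair exactness | A score computation, then expansions of $\Phi-\mu_r\mu_v$ and $v^\star$ | One scalar identity, normalized |
| Value error | Separate comparisons of $c$ and $w$ with uniform weights | One tangent-line comparison of $c$ with $w$, using the variance bound |
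| Cubic score error | Matching to second order, a Taylor remainder, a tilted third-moment bound via the variance bound, and a bound on $(\log\cosh)'''$ | The value bound, integrated |
| Output error | Two decompositions, reduction to an extremal two-point law, maximization over its mean, and two cases | One centering identity |

The saving on pair exactness is modest, since the original computations are already short. The larger saving is in the error analysis. Our value argument is about as long as the original one, but it is accurate to second order, and so it replaces the Taylor analysis of the score as well. SDP's first-order value bound cannot do this, because integrating it gives only a quadratic score bound.

Avoiding the extremal problem also avoids a slip. The proof of SDP's Prop. A.9 reports $(\sqrt b-\sqrt a)^2/(2\sqrt{ab})$ as the maximum of $\frac12\|\tilde\Delta-\Delta\|_1$ when all factors $e^{\varepsilon_s^{(j)}}$ lie in $[a,b]$. For two equal masses with factors $0.9$ and $1.1$, that expression is about $0.005$, while the distance is $0.05$. The proposition itself is correct, as Eqn. 7 shows.

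## 5 DISCUSSION AND CONCLUSION

The value of a slot and the slope of its score are averages under the same weights, both before and after merging. One comparison of those weights therefore controls both corrections. If every cluster is aligned, with logit range at most $h$ and value diameter at most $\delta$, Props. 3.3 and 3.4 give

$$\|\tilde y-y\|\le\tfrac18\delta h^2+D\big(e^{h^3/24}-1\big),$$

whatever the number and sizes of the clusters.

### 5.1 Limitations

**Constants.** The orders in Prop. 3.3 cannot be improved (Remark A.1), but we have not optimized the constants. Inserting the sharp third-moment bound $\epsilon^3/(6\sqrt3)$ (see Sao, 2026) into SDP's Taylor argument gives the smaller score constant $1/(18\sqrt3)$, at the cost of proving that bound.

**Scope.** Like the results they reprove, Props. 3.2 and 3.3 concern aligned keys. They do not address SDP's isotropic estimate of the logit variance or its empirical findings.

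## AI USE STATEMENT

The proofs and text were produced by an AI system. They have not been checked by a proof assistant.

## A DERIVATIONS AND PROOFS

### A.1 Exactness

*Proof of Prop. 3.2.* For $m\le2$ we have $r_i=\mu_r\pm\sigma_r$, so

$$e^{r_iz}=e^{\mu_rz}\cosh(\sigma_rz)\big(1\pm\tanh(\sigma_rz)\big)=e^{s(z)}c_i.$$

Summing over $i$ gives $s^\star=s$. Hence $w_i=c_i$, and $v^\star=v$. □

### A.2 Error Bounds

*Proof of Prop. 3.3.* At $z=0$ we have $c=w$ and $s=s^\star=\log m$, so assume $z\ne0$. Put

$$x_i=(r_i-\mu_r)z,\qquad L(z)=\log\mathbf E\big[e^{(r-\mu_r)z}\big],\qquad \eta=1-\alpha/z\in[0,1),$$

so that $mw_i=e^{x_i-L}$ and $mc_i=1+(1-\eta)x_i$.

Every $r_i$ is within $\epsilon/2$ of the midpoint of their range, so their variance under any probability weights is at most $\epsilon^2/4$. This applies to $\sigma_r^2$ and to $L''=\sum_iw_ir_i^2-(\sum_iw_ir_i)^2$. Since $L(0)=L'(0)=0$, and $t-\tanh t=\int_0^t\tanh^2\tau\,d\tau\le t^3/3$ for $t\ge0$, we get

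$$0\le L\le\tfrac18\epsilon^2z^2,\qquad \eta\le\tfrac13\sigma_r^2z^2\le\tfrac18\epsilon^2z^2. \tag{8}$$

**Weights.** Apply $e^t\ge1+t$ twice, using $1-\eta>0$:

$$mw_i\ \ge\ (1-\eta)\,e^{\eta+x_i-L}\ \ge\ (1-\eta)(1+\eta+x_i-L)\ =\ mc_i-\big[(1-\eta)L+\eta^2\big].$$

The bracket is a convex combination of $L$ and $\eta$. By Eqn. 8, $c_i-w_i\le\epsilon^2z^2/(8m)$. The differences $c_i-w_i$ sum to zero, so

$$\tfrac12\|c-w\|_1=\sum_i(c_i-w_i)_+\le\tfrac18\epsilon^2z^2. \tag{9}$$

**Value.** For a unit vector $a$, let $g_i=a^Tv_i-\min_ja^Tv_j\in[0,\delta]$. Again because the differences sum to zero,

$$a^T\big(v(z)-v^\star(z)\big)=\sum_i(c_i-w_i)g_i\le\delta\sum_i(c_i-w_i)_+.$$

Taking the supremum over $a$ and using Eqn. 9 proves Eqn. 4, for values of any dimension.

**Score.** Differentiating Eqns. 1 and 2 gives

$$(s^\star)'=\sum_iw_ir_i,\qquad s'=\mu_r+\alpha\sigma_r^2=\sum_ic_ir_i.$$

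Thus $(s-s^\star)'$ is the value error for the scalar values $v_i=r_i$, for which we may take $\delta=\epsilon$. By Eqn. 4,

$$|s(z)-s^\star(z)|\le\int_0^{|z|}\tfrac18\epsilon^3t^2\,dt=\tfrac1{24}\epsilon^3|z|^3.$$

Finally, $s-s^\star=\log\cosh(\sigma_rz)-L$. Both terms are nonnegative, and both are at most $\epsilon|z|$ because $\sigma_r\le\epsilon$ and $x_i\le\epsilon|z|$. This completes Eqn. 5. □

**Remark A.1 (The orders are attained):** Take norms $(1,1,2)$ and values with $v_1=v_2$ and $\|v_3-v_1\|=\delta$. As $z\to0$,

$$w_3=\frac{e^z}{2+e^z}=\tfrac13+\tfrac29z+\tfrac1{27}z^2+O(|z|^3),\qquad c_3=\tfrac13+\tfrac29z+O(|z|^3).$$

The value error is therefore $\delta z^2/27+O(|z|^3)$. Since $(s^\star-s)'=w_3-c_3$, the score error is $|z|^3/81+O(z^4)$.

### A.3 Multiple Clusters

*Proof of Prop. 3.4.* The first sum in Eqn. 6 is $\tilde y-\hat y$. Since $\Delta_je^{\varepsilon_s^{(j)}}$ is proportional to $\tilde\Delta_j$, the definition of $\hat y$ gives

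$$\sum_j\Delta_je^{\varepsilon_s^{(j)}}(v_j^\star-\hat y)=0.$$

The second sum is therefore $\hat y-y$, which proves Eqn. 6. Both $v_j^\star$ and $\hat y$ lie in the convex hull of the cached values, so $\|v_j^\star-\hat y\|\le D$. As $\Delta$ and $\tilde\Delta$ are probability vectors, taking norms gives Eqn. 7. □
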